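\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\last}{\mathit{last}}
\newcommand{\runs}{\mathit{Runs}}
\newcommand{\dTA}{\mathit{dTA}}
\newcommand{\win}{\mathit{win}}
\newcommand{\leak}{\mathit{leak}}
\newcommand{\step}[1]{\xrightarrow{\,#1\,}}

\begin{document}

\title{Synthesis of Non-Interferent Timed Systems with a Deterministic Low Part by a Single Fixed Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benattar, Cassez, Lime and Roux studied how to enforce \emph{Strong Non-deterministic Non-Interference} (SNNI) on a timed automaton whose low-level part is deterministic. Their main theorem says that control and synthesis are EXPTIME-complete, and that a largest SNNI sub-system can be computed whenever some SNNI sub-system exists. Their proof solves a sequence of timed games, each built from the solution of the previous one. We give a short proof that uses one greatest fixed point on pairs of states and no theorem on timed games. Controllers may stop time only by forcing an action, and may impose strict deadlines. These two conventions amend the original definition of a controller, and we show that the theorem fails without them.
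\end{abstract}

\begin{IEEEkeywords}
Non-Interference, Timed Automaton, Control, Synthesis, Greatest Fixed Point
\end{IEEEkeywords}

\section{Introduction}

A user who sees only the public actions of a system may still learn about its secret actions, especially if that user can measure time. \emph{Strong Non-deterministic Non-Interference} (SNNI)~\cite{FG} addresses such leaks. It requires every observation of the public (\emph{low}) actions to be explained by a run without secret (\emph{high}) actions.

When a system is not SNNI, one can try to restrict it with a controller. The difficulty is that the explaining run must itself be allowed by the controller. Removing one leak may remove the explanation of another run, and so create a new leak.

\smallskip
\noindent\textbf{\textit{Related Work.}}
Control for non-interference was studied in~\cite{GMR} for a state-based property of timed automata, and in~\cite{CMR} for untimed systems. It has also been expressed through uniform strategies~\cite{MP}. For recent work on timed control for the related property of opacity, see~\cite{ADL}.

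The theorem we reprove is due to Benattar, Cassez, Lime and Roux~\cite[Theorem~6 and Lemma~9]{BCLR}, with a first version in~\cite{BCLR09}. It concerns the class $\dTA$ of timed automata whose low part is deterministic, and we know of no other proof. They form the product of the automaton with its low part, solve a safety timed game on it, and start again with the controlled automaton. Since the automaton changes at each round, they must show that the successive controllers need no additional memory, that the process stops, and that its limit is most permissive.

We keep their idea of pairing a state with a state of the low part. Obtaining a largest controlled behavior as a greatest fixed point is classical~\cite{WR,MPS}, and our relation on states is in the spirit of unwinding relations~\cite{GM}. Preempting time by a forced action is standard in timed supervisory control~\cite{BW,RRF}. Countdown games, and their use for lower bounds with two clocks, come from~\cite{JLS}.

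\smallskip
\noindent\textbf{\textit{Our Contribution.}}
Let $s$ be the current state and $t$ the state of the low run that explains the current observation. That low run explains itself, so its own pair is $(t,t)$. The requirement that it survive the control is therefore a local rule:
\begin{center}
\emph{the pair $(s,t)$ may be kept only if the pair $(t,t)$ is kept.}
\end{center}
We add this rule to the usual rules of safety control. One greatest fixed point on a fixed set of pairs then gives the largest SNNI sub-system of an automaton in $\dTA$. There is no sequence of automata, and no controller memory to bound. The proof, including the lower bound, uses two outside results: the region construction~\cite{AD} and the hardness of countdown games~\cite{JLS}.

Our controllers may stop time only by forcing an action, and may impose strict deadlines. This departs from the letter of~\cite{BCLR}. Proposition~\ref{prop-literal} shows that under the literal definition the control problem is polynomial and a most permissive controller need not exist.

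\smallskip
\noindent\textbf{\textit{Organization of the paper.}}
Section~\ref{sec-prelim} fixes notation and states the two outside results. Section~\ref{sec-control} defines the control problem and proves the lower bound, then the upper bound. Section~\ref{sec-conclu} concludes.

\section{Preliminaries}\label{sec-prelim}

A \emph{timed automaton} (TA) $A=(Q,q_0,X,\Sigma,E,\mathit{Inv})$ has finite sets of locations $Q$, clocks $X$, actions $\Sigma$ and edges $E$. An edge $(q,\gamma,a,R,q')$ has a guard $\gamma$, an action $a\in\Sigma$ and a set $R\subseteq X$ of clocks to reset. Guards are conjunctions of constraints $x\bowtie c$, with ${\bowtie}\in\{<,\le,=,\ge,>\}$ and $c\in\mathbb N$ written in binary. Invariants $\mathit{Inv}(q)$ use only $<$ and $\le$. As in the synthesis algorithm of~\cite{BCLR}, there are no silent edges.

A \emph{state} is a pair $s=(q,v)$ with $v\in\mathbb R_+^X$ satisfying $\mathit{Inv}(q)$. The initial state is $s_0=(q_0,\vec 0)$. There is a delay transition $s\step{\delta}s+\delta=(q,v+\delta)$, for $\delta\ge0$, whenever the target is a state. An edge $(q,\gamma,a,R,q')$ gives a transition $s\step{a}(q',v[R\mapsto0])$ whenever $v$ satisfies $\gamma$ and the target is a state. In that case $a$ is \emph{enabled} at $s$.

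A \emph{run} $\rho$ is a finite sequence of transitions from $s_0$, and $\last(\rho)$ is its last state. We merge consecutive delays and ignore null delays, so a prefix of a run may stop inside a delay. We write $\rho\cdot\delta$ and $\rho\cdot(a,s)$ for the extensions of $\rho$ by a delay and by an $a$-transition to $s$.

The alphabet is partitioned into low and high actions, $\Sigma=\Sigma_l\uplus\Sigma_h$. A run is \emph{low} if it has no high action. The \emph{observation} of a run is the sequence of its low actions with their dates. Time spent after the last low action is not observed.

\begin{definition}[SNNI]
A set $S$ of runs is \emph{SNNI} if every run of $S$ has the same observation as some low run of $S$.
\end{definition}

Equivalently, hiding the high actions and cutting them give the same timed language. We write $A\in\dTA$ if deleting the high edges of $A$ leaves a deterministic TA. We use only the following consequence.
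\begin{itemize}
\item[(D)] From the last state of a low run, each low action leads to at most one state.
\end{itemize}
In particular, a low run is determined by its observation and its duration.

Fix $k$ clocks and an integer $M$. Two valuations are \emph{equivalent} if they satisfy the same constraints $x\bowtie c$ with $c\le M$, and order the fractional parts of the clocks of value at most $M$ in the same way.

\begin{fact}[Regions~\cite{AD}]\label{fact-regions}
There are at most $k!\,2^k(2M+2)^k$ classes, and resets preserve equivalence. As $\tau$ grows, $v+\tau$ visits a finite sequence of classes, each during an interval, and this sequence depends only on the class of $v$. The image of a class under a reset, and the next class in the sequence, are computable in polynomial time.
\end{fact}

A \emph{countdown game} is given by finite sets $V$ and $T\subseteq V\times\mathbb N_{>0}\times V$. A configuration $(u,k)\in V\times\mathbb N$ is \emph{winning} if $k=0$, or if there is $d\le k$ such that the set $\{u'\mid (u,d,u')\in T\}$ is non-empty and $(u',k-d)$ is winning for all its elements $u'$.

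\begin{fact}[Countdown games~\cite{JLS}]\label{fact-countdown}
With integers written in binary, deciding whether a given configuration of a given countdown game is winning is EXPTIME-complete.
\end{fact}

\section{The SNNI Control Problem}\label{sec-control}

Fix a second partition $\Sigma=\Sigma_c\uplus\Sigma_u$, into controllable and uncontrollable actions, unrelated to the first. A controller sees the whole run and decides which controllable actions and which delays to allow next. We identify it with the set of runs it allows, and place no restriction on its memory.

\begin{definition}[Sub-system]\label{def-sub}
A \emph{sub-system} of $A$ is a non-empty set $S$ of runs such that, for every $\rho\in S$:
\begin{itemize}
\item[(S1)] every prefix of $\rho$ is in $S$;
\item[(S2)] if $a\in\Sigma_u$, or if some run $\rho\cdot(a,s)$ is in $S$, then all runs of the form $\rho\cdot(a,s')$ are in $S$;
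\item[(S3)] either all runs of the form $\rho\cdot\delta$ are in $S$, or some run $\rho\cdot\delta\cdot(a,s)$ with $a\in\Sigma_c$ is in $S$.
\end{itemize}
\end{definition}

By (S2), the controller chooses actions and does not resolve non-determinism. By (S3), it may disable every controllable action, but it can cut a delay short only by forcing one.

The \emph{control problem} (SNNI-CP) asks whether $A$ has an SNNI sub-system. The \emph{synthesis problem} (SNNI-CSP) asks to compute one, or to report that there is none. A \emph{most permissive} controller is an SNNI sub-system that contains all the others. A TA \emph{represents} $S$ if its locations are labelled by those of $A$, its clocks include $X$, and its runs project onto $S$.

\subsection{Preliminary Remarks}

In~\cite{BCLR}, a controller maps each run $\rho$ to a set $C(\rho)\subseteq\Sigma_c\cup\{\lambda\}$, possibly empty, where $\lambda$ stands for waiting. A delay $\delta$ is allowed after $\rho$ iff $\lambda\in C(\rho\cdot\tau)$ for all $0\le\tau<\delta$. Call such a controller \emph{literal}. Its set of runs satisfies (S1) and (S2). It differs from Definition~\ref{def-sub} in two ways: it can stop time without forcing an action, and it cannot impose a strict deadline such as $x<1$. Each difference invalidates a part of the theorem.

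\begin{proposition}\label{prop-literal}
For literal controllers and automata in $\dTA$: (i) SNNI-CP and SNNI-CSP are solvable in polynomial time, hence are not EXPTIME-hard; (ii) SNNI may be enforceable without there being a most permissive controller.
\end{proposition}

\begin{IEEEproof}
(i) The controller $C\equiv\varnothing$ allows the set $S_0$ of runs of duration $0$ with only uncontrollable actions, and every controller allows these runs. A low run that has the observation of a run of $S_0$ is itself in $S_0$, once its final delay is removed. So if any controller enforces SNNI, then $C\equiv\varnothing$ does. All clocks are $0$ in $S_0$, so checking this is an inclusion test of a finite automaton in a deterministic one. Finally, $\mathrm{PTIME}\ne\mathrm{EXPTIME}$.

(ii) Take the edges $q_0\step{a}q_1$ and $q_0\step{h,\ x\ge1}q_2\step{\ell}q_3$, with $\Sigma_c=\{a\}$ and $\Sigma_h=\{h\}$. For each $d<1$, allowing delays up to $d$ and then forcing $a$ enforces SNNI. A literal controller that allows all these delays also allows the delay $1$. It then allows $h$ and $\ell$, and no low run contains $\ell$.
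\end{IEEEproof}

The same arguments apply to the results on safety timed games quoted in~\cite{BCLR}, namely EXPTIME-hardness and the existence of a most permissive controller given by a TA. So the original proof also needs both conventions. Under Definition~\ref{def-sub}, the example in (ii) is solved by adding the invariant $x<1$ to $q_0$. Proposition~\ref{prop-literal} is not used below.

\subsection{Lower Bound for SNNI-CP}

\begin{theorem}\label{thm-hard}
For $\dTA$, with sub-systems as in Definition~\ref{def-sub}, SNNI-CP is EXPTIME-hard, even with two clocks.
\end{theorem}

\begin{IEEEproof}
Let $(u_0,c)$ be a configuration of a countdown game $(V,T)$. Build a TA with locations $V\uplus\{\win,\leak\}$, initial location $u_0$, clocks $x,y$ and no invariants. Its edges, for all $u\in V$ and $(u,d,u')\in T$, are
\[
u\step{a_d,\ y=d\,\wedge\,x\le c,\ y:=0}u',\qquad
u\step{e,\ x=c\,\wedge\,y=0}\win,\qquad
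u\step{h,\ x>c}\leak,\qquad
\leak\step{\ell}\leak .
\]
Let $\Sigma_l=\{\ell\}$ and $\Sigma_u=\{h,\ell\}$. There is a single low edge, so the TA is in $\dTA$. Low runs have an empty observation, so a sub-system is SNNI iff it never reaches $\leak$. Encode the configuration $(u,k)$ by the state $(u,\,x=c-k,\,y=0)$.

Suppose $(u_0,c)$ is winning. On entering a winning configuration with $k>0$, choose $d$ as in the definition of winning, allow the delays up to $d$, and allow $a_d$ after the delay $d$. If $k=0$, allow only $e$. In $\win$, allow all delays. Every configuration entered is winning, and $h$ is never enabled. This is an SNNI sub-system.

Conversely, let $S$ be a sub-system that avoids $\leak$. We show by induction on $k$ that $(u,k)$ is winning if some $\rho\in S$ ends in its encoding. This is clear for $k=0$, so let $k>0$. A long delay after $\rho$ would enable $h$. Hence, by (S3), $S$ extends $\rho$ by a delay and a controllable action. This action is not $e$, because $k>0$, so it is some $a_d$ with $d\le k$. By (S2), $S$ reaches the encoding of $(u',k-d)$ for every $(u,d,u')\in T$. These configurations are winning by induction, and thus so is $(u,k)$. In particular $(u_0,c)$ is winning, and Fact~\ref{fact-countdown} concludes.
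\end{IEEEproof}

\subsection{An Algorithm for SNNI-CP and SNNI-CSP}

Fix $A\in\dTA$. A \emph{position} is a pair $(s,t)$, where $s$ is a state and $t$ is a state or a symbol $\bot$ that has no transitions. The initial position is $p_0=(s_0,s_0)$. The component $t$ follows the explaining low run, and $\bot$ means that this run has been given up. The symbol $\bot$ is needed because a run may outlast its explanation, provided that it performs no further low action. Positions evolve in two ways.
\begin{itemize}
\item If $a$ is high, the \emph{$a$-successors} of $(s,t)$ are the $(s',t)$ with $s\step{a}s'$. If $a$ is low, they are the $(s',t')$ with $s\step{a}s'$ and $t\step{a}t'$.
\item Let $s\step{\delta}s+\delta$. A \emph{wait} of length $\delta$ from $(s,t)$ is a family of positions $(s+\tau,t_\tau)_{0\le\tau\le\delta}$ such that $t\step{\tau}t_\tau$ on an initial interval of $[0,\delta]$, possibly empty, and $t_\tau=\bot$ elsewhere.
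\end{itemize}
Let $W$ be a set of positions. A \emph{$W$-wait} is a wait whose positions all lie in $W$. An action $a$ is \emph{$W$-safe} at $p$ if $p$ has an $a$-successor and all its $a$-successors lie in $W$.

\begin{definition}[Stable set]
$W$ is \emph{stable} if, for every $p=(s,t)\in W$:
\begin{itemize}
\item[(W1)] every uncontrollable action enabled at $s$ is $W$-safe at $p$;
\item[(W2)] either every delay possible from $s$ is the length of a $W$-wait from $p$, or some $W$-wait from $p$ ends where a controllable action is $W$-safe;
\item[(W3)] if $t\ne\bot$, then $(t,t)\in W$.
\end{itemize}
\end{definition}

For a fixed $p$, each condition remains true when $W$ grows. Hence the union $W^*$ of all stable sets is stable.

When $p_0\in W$, a \emph{$W$-play} is a finite path from $p_0$ in which each step is a $W$-wait or a move to an $a$-successor for a $W$-safe action $a$. All its positions lie in $W$. Their first components form a run $\rho$, and we say that the play is \emph{over} $\rho$. Let $\runs(W)$ be the set of runs obtained in this way.

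\begin{example}
Take the edges $0\step{a}1\step{h}2\step{b}3$ and $0\step{h}4\step{a}5$, with $\Sigma_c=\{a\}$ and $\Sigma_h=\{h\}$. This is a clock-free version of the automaton used in~\cite[Example~9]{BCLR} to show that one safety game is not enough. Condition (W1) excludes $(2,1)$ and then $(1,1)$, so $a$ is disabled at $(0,0)$. Condition (W3) now excludes $(5,1)$, so $a$ is also disabled at $(4,0)$. This last step does the work of the second game.
\end{example}

\begin{lemma}[Soundness]\label{lem-sound}
If $W$ is stable and $p_0\in W$, then $\runs(W)$ is an SNNI sub-system.
\end{lemma}

\begin{IEEEproof}
A play can be cut anywhere, also inside a wait, which gives (S1). Under either hypothesis of (S2), an action $a$ enabled at $\last(\rho)$ is $W$-safe at the end of some play over $\rho$: use (W1) in the first case, and cut a play over $\rho\cdot(a,s)$ before its last action in the second. That play extends to every run $\rho\cdot(a,s')$, which gives (S2). Condition (W2), at the end of any play over $\rho$, gives (S3).

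For SNNI, let $\rho\in\runs(W)$. If its observation is empty, the empty run explains it. Otherwise, cut a play over $\rho$ just after its last low action. The symbol $\bot$ does not occur in this play, since it persists and forbids low actions. Replace each position $(s,t)$ by $(t,t)$, and erase the high steps, which do not change $t$. The resulting path lies over a low run with the same observation as $\rho$.

By (W3) this path stays in $W$, so its waits are $W$-waits. In each of its action steps $(t,t)\step{a}(t',t')$, the target is the only $a$-successor by (D), so $a$ is $W$-safe. The path is therefore a $W$-play, and the low run belongs to $\runs(W)$.
\end{IEEEproof}

\begin{lemma}[Completeness]\label{lem-complete}
If $S$ is an SNNI sub-system, then $p_0\in W^*$ and $S\subseteq\runs(W^*)$.
\end{lemma}

\begin{IEEEproof}
The \emph{shadow} of $\rho\in S$ is the low run \emph{of $S$} with the same observation and the same duration as $\rho$, if there is one. It is unique by (D). Let $p(\rho)=(\last(\rho),t)$, where $t$ is the last state of the shadow, or $\bot$ if there is no shadow. Put
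\[
W=\{p(\rho)\mid\rho\in S\}.
\]
A low run of $S$ is its own shadow. This gives $p_0\in W$ and (W3). We now lift the delays and the actions of $S$.

\smallskip
(a) \emph{If $\rho\cdot\delta\in S$, then $(p(\rho\cdot\tau))_{0\le\tau\le\delta}$ is a $W$-wait from $p(\rho)$.}
Indeed, if $\rho\cdot\tau$ has a shadow, that shadow has the form $\sigma\cdot\tau$. By (S1), $\sigma\cdot\tau'$ is then the shadow of $\rho\cdot\tau'$ for every $\tau'\le\tau$.

\smallskip
(b) \emph{If $\rho\cdot(a,s)\in S$, then $a$ is $W$-safe at $p(\rho)$, and $p(\rho\cdot(a,s))$ is an $a$-successor of $p(\rho)$.}
By (S2), all runs $\rho\cdot(a,s')$ are in $S$. If $a$ is high, they have the same shadow as $\rho$, or none if $\rho$ has none. If $a$ is low, SNNI and (S1) give a low run $\sigma\cdot(a,t')\in S$ with their observation. This run is their shadow, $\sigma$ is the shadow of $\rho$, and by (D) $t'$ is the only state reached by $a$ from $\last(\sigma)$. In both cases the $a$-successors of $p(\rho)$ are exactly the positions $p(\rho\cdot(a,s'))$, which lie in $W$.

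\smallskip
Now (W1) follows from (S2) and (b), and (W2) follows from (S3), (a) and (b). So $W$ is stable, and $W\subseteq W^*$. Applying (a) and (b) along a run gives $S\subseteq\runs(W)\subseteq\runs(W^*)$.
\end{IEEEproof}

It remains to make the construction effective, which we do with regions.

\begin{lemma}[Computation]\label{lem-compute}
$W^*$ is computable in exponential time. If $p_0\in W^*$, so is a TA that represents $\runs(W^*)$.
\end{lemma}

\begin{IEEEproof}
View $(s,t)$ as two locations and a valuation of $X\uplus X'$, where $X'$ is a copy of $X$. View $(s,\bot)$ as one location and a valuation of $X$. A \emph{region} is a class of pairs with the same locations and equivalent valuations, where $M$ is the largest constant of $A$. By Fact~\ref{fact-regions}, the number $N$ of regions is exponential in the size of $A$.

Equivalence is preserved when clocks are dropped, duplicated or reset. So the region $r$ of a position $p=(s,t)$ determines the region $r^\bot$ of $(s,\bot)$, the region of $(t,t)$ if $t\ne\bot$, the actions enabled at $s$, and the regions of the $a$-successors of $p$. It also determines the sequence $r=r_0,r_1,\dots$ of regions visited by $(s+\delta,t+\delta)$ as $\delta$ ranges over the delays possible from $s$. Here $\bot+\delta=\bot$, and a region in which $t+\delta$ violates its invariant contains no position. Say that $\delta$ has \emph{index} $j$ if it leads to $r_j$.

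Let the set of positions $W$ be a union of regions, and let $\delta$ have index $j$. There is a $W$-wait of length $\delta$ from $p$ that ends
\begin{itemize}
\item in $(s+\delta,t+\delta)$ iff $r_0,\dots,r_j\subseteq W$;
\item in $(s+\delta,\bot)$ iff $r_0,\dots,r_{i-1},r_i^\bot,\dots,r_j^\bot\subseteq W$ for some $i\le j$.
\end{itemize}
The first item is immediate. For the second, given a wait, let $i$ be the least index at which $\bot$ occurs. Given $i$, use $\bot$ for exactly the delays of index at least $i$.

Thus the truth of (W1)--(W3) at $p$ depends only on $r$, and can be tested in time polynomial in $N$ and the size of $A$. Start with all positions, and delete regions that fail the test until none does. There are at most $N$ deletions, and the result is stable. By monotonicity no position of a stable set is ever deleted, so the result is $W^*$.

We now build the TA. Its clocks are $X\uplus X'$, its locations are the regions contained in $W^*$, and it starts in the region of $p_0$. Fix a location $r$, and let $g_j$ be the conjunction of the constraints $x=c$, $c<x<c+1$ or $x>M$ that describe the individual clocks in $r_j$. Time can change the region only by making some clock violate its current constraint. Hence, from any position of $r$, $g_j$ holds after exactly the delays of index $j$, and the upper bounds in $g_j$ hold after exactly the delays of index at most $j$.
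\begin{itemize}
\item The invariant of $r$ consists of the upper bounds in $g_m$, where $m$ is the largest index of the length of a $W^*$-wait from $r$.
\item Suppose that a $W^*$-wait from $r$, with length of index $j$, ends in a region where $a$ is $W^*$-safe. Each $a$-successor there comes from an edge of $A$, or from a pair of edges if $a$ is low. For each of these, add an edge from $r$ to the region of the successor, with guard $g_j$, action $a$ and the same resets.
\end{itemize}
From a position of $r$, this TA allows a delay iff it is the length of a $W^*$-wait. It allows a delay followed by an action step iff they arise from a $W^*$-wait followed by a $W^*$-safe step. Consecutive waits merge into a single wait, so its runs project onto $\runs(W^*)$.
\end{IEEEproof}

\begin{theorem}\label{thm-main}
For $\dTA$, with sub-systems as in Definition~\ref{def-sub}, SNNI-CP and SNNI-CSP are EXPTIME-complete. If $A\in\dTA$ has an SNNI sub-system, then it has a largest one, and a TA that represents it is computable in exponential time.
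\end{theorem}

\begin{IEEEproof}
If $p_0\notin W^*$, there is no SNNI sub-system by Lemma~\ref{lem-complete}. Otherwise $\runs(W^*)$ is one by Lemma~\ref{lem-sound}, and it contains all the others by Lemma~\ref{lem-complete}. Lemma~\ref{lem-compute} gives the upper bounds. Theorem~\ref{thm-hard} gives the lower bounds, since solving SNNI-CSP also answers SNNI-CP.
\end{IEEEproof}

\begin{remark}
In Lemmas~\ref{lem-sound} and~\ref{lem-complete}, conditions (S3) and (W2) are used only to derive each other. If both are deleted, the same proof computes the largest SNNI sub-system for controllers that may stop time freely and impose strict deadlines. If delays are deleted too, it applies to finite automata in $\dTA$. There are then at most $|Q|(|Q|+1)$ positions, so synthesis takes polynomial time. The bound stated for this case in~\cite[Theorem~7]{BCLR} is PSPACE.
\end{remark}

\section{Conclusion and Future Work}\label{sec-conclu}

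For timed automata with a deterministic low part, SNNI control is safety control on pairs of states with the one additional rule (W3). This rule replaces the sequence of games of~\cite{BCLR} and the analysis of its convergence. Correctness and maximality are proved directly on runs, and regions serve only to compute the fixed point. A natural next step is to compute $W^*$ with zones instead of regions.

\begin{thebibliography}{99}

\bibitem{FG}
R.~Focardi and R.~Gorrieri, ``Classification of security properties (Part I: Information flow),'' in \emph{Foundations of Security Analysis and Design}, LNCS 2171, Springer, 2001.

\bibitem{GMR}
G.~Gardey, J.~Mullins, and O.~H. Roux, ``Non-interference control synthesis for security timed automata,'' in \emph{Proc. SecCo}, 2005.

\bibitem{CMR}
F.~Cassez, J.~Mullins, and O.~H. Roux, ``Synthesis of non-interferent distributed systems,'' in \emph{Proc. MMM-ACNS}, 2007.

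\bibitem{MP}
B.~Maubert and S.~Pinchinat, ``Uniform strategies,'' arXiv:1212.0526, 2012.

\bibitem{ADL}
\'E.~Andr\'e, S.~D\'epernet, and E.~Lefaucheux, ``Buffered control for opacity in timed automata,'' arXiv:2606.28170, 2026.

\bibitem{BCLR}
G.~Benattar, F.~Cassez, D.~Lime, and O.~H. Roux, ``Control and synthesis of non-interferent timed systems,'' arXiv:1207.4984, 2012.

\bibitem{BCLR09}
G.~Benattar, F.~Cassez, D.~Lime, and O.~H. Roux, ``Synthesis of non-interferent timed systems,'' in \emph{Proc. FORMATS}, 2009.

\bibitem{WR}
W.~M. Wonham and P.~J. Ramadge, ``On the supremal controllable sublanguage of a given language,'' \emph{SIAM J. Control Optim.}, vol.~25, no.~3, 1987.

\bibitem{MPS}
O.~Maler, A.~Pnueli, and J.~Sifakis, ``On the synthesis of discrete controllers for timed systems,'' in \emph{Proc. STACS}, LNCS 900, Springer, 1995.

\bibitem{GM}
J.~A. Goguen and J.~Meseguer, ``Unwinding and inference control,'' in \emph{Proc. IEEE Symposium on Security and Privacy}, 1984.

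\bibitem{BW}
B.~A. Brandin and W.~M. Wonham, ``Supervisory control of timed discrete-event systems,'' \emph{IEEE Trans. Automat. Control}, vol.~39, no.~2, 1994.

\bibitem{RRF}
A.~Rashidinejad, M.~Reniers, and M.~Fabian, ``Supervisory control synthesis of timed automata using forcible events,'' arXiv:2102.09338, 2021.

\bibitem{JLS}
M.~Jurdzi\'nski, F.~Laroussinie, and J.~Sproston, ``Model checking probabilistic timed automata with one or two clocks,'' \emph{Logical Methods in Computer Science}, vol.~4, no.~3, 2008. arXiv:0809.0060.

\bibitem{AD}
R.~Alur and D.~L. Dill, ``A theory of timed automata,'' \emph{Theoretical Computer Science}, vol.~126, no.~2, pp.~183--235, 1994.

\end{thebibliography}

\end{document}
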